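# The Cost of an Unknown Scale for Linear Density Estimators on the Half-Line

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the Exponential density, the perturbed Gamma estimator of Chaubey, Sen and Sen (2007) has mean integrated squared error (MISE) of order $(\log n/n)^{4/5}$. For a fixed density the logarithm is known to be removable. We show that no non-negative linear estimator with a non-random kernel can remove it uniformly over a polynomial range of scales. More precisely, let $f$ be a smooth density with $f(0)>0$ and a regular tail, whose scale is known only up to a factor $\Lambda$, where $\Lambda\to\infty$ and $\log\Lambda=o(n)$. The minimax scale-normalized MISE of these estimators is asymptotic to $C(f)(\log\Lambda/n)^{4/5}$. We determine $C(f)$, with and without a constraint on the total mass, and construct estimators attaining it. In this setting the perturbed Gamma estimator has the optimal order if and only if $\log n=O(\log\Lambda)$, and its risk is asymptotically at least 1.43 times the optimum. Over a class of twice differentiable densities, signed kernels do not improve the order.

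KEY WORDS: Asymmetric kernel; Epanechnikov kernel; Hille's lemma; linear estimator; lower bound; minimax constant; scale family.

## 1 Introduction

Lifetimes and waiting times often have a density which is positive at the origin, and their order of magnitude need not be known beforehand. Given a random sample $X_1,\dots,X_n$, most smooth estimators of such a density are *linear*:

$$\hat f_K(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad x>0. \tag{1.1}$$

Throughout, the *kernel* $K$ is a non-random measurable function, which may depend on $n$. See Walter and Blum (1979) and Terrell and Scott (1992) for estimators of this general form.

Chaubey, Sen and Sen (2007), hereafter CSS, combined a generalization of Hille's lemma with a perturbation of the argument, and arrived at the kernel

$$K_{v,\epsilon}(x,t)=\frac{t}{(x+\epsilon)^2}\,q_v\Big(\frac t{x+\epsilon}\Big). \tag{1.2}$$

Here $q_v$ is the Gamma density with mean 1 and variance $v^2$. For the Exponential density they obtained an asymptotic MISE of order $(\log n/n)^{4/5}$, and attributed the logarithm to the jump at zero. Two questions arise.

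Q1) *Is the logarithm necessary?* The jump alone does not force it, since the estimator of Chen (2000) attains $n^{-4/5}$ for every fixed Exponential density. However, (1.2) is nearly scale equivariant, so it serves many scales at once.

Q2) *What is the best possible risk?* If many scales must be served, how much can be gained by replacing (1.2) with an arbitrary kernel?

To make these precise, write $f_\lambda(x)=\lambda f(\lambda x)$, let $\|\cdot\|$ be the norm of $L^2(0,\infty)$, and put

$$M_n(K;f,\Lambda)=\sup_{1\le\lambda\le\Lambda}\lambda^{-1}E_{f_\lambda}\|\hat f_K-f_\lambda\|^2,\qquad L=\log\Lambda. \tag{1.3}$$

The factor $\lambda^{-1}$ makes the loss independent of the unit of measurement. Any interval of scales whose end points have ratio $\Lambda$ gives an equivalent problem.

Multiplicative smoothers related to (1.2) were later studied by Comte and Genon-Catalot (2012), Mnatsakanov and Sarkisian (2012) and Geenens (2017). Hoffmann and Jones (2015) gave unified risk expansions for asymmetric kernels. Bertin and Klutchnikoff (2011) and Ouimet (2026) proved upper and lower bounds for Beta and Gamma kernels over Hölder classes. These results concern kernels of a prescribed form, and the classical optimality result of Epanechnikov (1969) concerns convolution kernels.

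Lower bounds for *all* linear estimators were obtained by Donoho, Johnstone, Kerkyacharian and Picard (1996), over Besov classes and up to constants. A logarithmic loss at the origin also occurs in Belomestny and Goldenshluger (2017), for pointwise estimation under multiplicative errors. We know of no earlier evaluation of the minimax value of (1.3), either in order or in constant.

In this paper we answer both questions. The main lower bound assumes no smoothness, localization or equivariance of the non-negative kernel, and it holds even when the shape $f$ is known. Section 2 describes the classes of kernels and a new estimator. Section 3 states the asymptotic results, and Section 4 evaluates the constants in examples. The theorems are proved in the Appendix.

## 2 A General Class of Smooth Estimators

Let $\mathcal K_+$ be the class of all kernels $K\ge0$. Let $\mathcal K_1$ be the subclass with $\int_0^\infty K(x,t)\,dx\le1$ for all $t$. We call $K\in\mathcal K_1$ *proper* if equality holds for all $t$, so that $\hat f_K$ is a density. The symbol $\bullet$ stands for either $+$ or $1$.

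**Estimators from Hille's Lemma.** Equation (2.5) of CSS has $K(x,t)=-\partial G_{x,n}(t)/\partial x$, where the distribution functions $G_{x,n}$ decrease in $x$. These kernels and their perturbed versions, including (1.2), lie in $\mathcal K_1$.

**Kernel and Transformation Estimators.** The usual, reflected and log-transformed estimators lie in $\mathcal K_1$ when they are built from a probability density.

**Estimators of Chen and Scaillet.** The kernels of Chen (2000) and Scaillet (2004) need not be proper, but they lie in $\mathcal K_+$.

### Bias Constants

We use the following conditions.

**(F1)** The density $f$ is $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$, $f(0)>0$, and
$$[f]:=\max_{i=0,1,2}\ \sup_{x>0}\,(1+x)\,|x^if^{(i)}(x)|<\infty .$$

**(F2)** The function $\sqrt x f(x)$ is non-increasing for large $x$.

They hold, for example, for the Exponential, half-normal, half-Cauchy, Lomax and Gompertz densities.

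Put $T_ug(x)=e^ug(e^ux)$ and $Dg=(xg)'$, so that $\|T_ug\|=e^{u/2}\|g\|$. Under (F1), the map $u\mapsto T_uf$ is twice continuously differentiable in $L^2$, with derivatives $T_uDf$ and $T_uD^2f$.

Let $\mathcal C_1$ be the closed convex cone in $L^2$ generated by $\{T_uf-f:u\in\mathbb R\}$. Letting $u\to0$ and $u\to-\infty$ shows that it contains $\pm Df$ and $-f$. Let $\mathcal C_+$ be the closed convex cone generated by $\mathcal C_1$ and $f$. Define

$$A_\bullet=\min_{g\in\mathcal C_\bullet}\big\|\tfrac12D^2f+g\big\|^2,\qquad B=\tfrac14\|(x^2f')'\|^2 . \tag{2.1}$$

Since $(x^2f')'=D^2f-Df$, we have $A_+\le A_1\le B$.

### A New Estimator

Let $k^\circ(z)=\frac3{4\sqrt5}(1-z^2/5)_+$ be the Epanechnikov density with variance 1, and let
$$R=\int(k^\circ)^2=\frac3{5\sqrt5}.$$
Fix real numbers $\mu,\kappa$ and finitely many $c_i\ge0$, $u_i\in\mathbb R$. Write $k_v^\circ(u)=v^{-1}k^\circ((u-\mu v^2)/v)$ and set

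$$p_v(u)=\Big(1+\kappa v^2-v^2\sum_i c_i\Big)k^\circ_v(u)+v^2\sum_i c_ik^\circ_v(u-u_i),\qquad P_v(x,t)=\frac1x\,p_v\Big(\log\frac tx\Big).$$

Here $0<v\le v_*\le1$, with $v_*$ so small that the first coefficient is non-negative. Shifts of the order of the squared bandwidth are familiar from Jones, McKay and Hu (1994). The leading bias of $P_v$ is $v^2\mathcal Gf$, where

$$\mathcal Gf=\tfrac12D^2f+\mu Df+\kappa f+\sum_i c_i(T_{u_i}f-f). \tag{2.2}$$

We let $v$ depend on the observation. Suppose $L\ge100$, and put $m=\lceil\sqrt L\rceil$ and $\ell=L/m\ge9$. Given $0<h\le v_*/2$, let $J$ be the least integer with $2^{J-m-1}h>v_*$, and let

$$v_j=h\Big(\frac{j+1}m\Big)^{1/5}\quad(0\le j\le m+1),\qquad v_j=2^{j-m-1}h\quad(m+2\le j<J).$$

Take a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. For $0<j<J$ put $\chi_j(t)=\chi(\ell^{-1}\log(1/t)-j)$. Define $\chi_0$ and $\chi_J$ by summing the same expression over $j\le0$ and $j\ge J$, respectively. With $t_*=e^{-(J-1)\ell}$, the proposed kernel is

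$$K^*(x,t)=\sum_{j=0}^{J-1}\chi_j(t)P_{v_j}(x,t)+\chi_J(t)\,t_*^{-1}I(x\le t_*). \tag{2.3}$$

It is non-negative, and it is proper when $\kappa=0$. An observation $t\in[1/\Lambda,1]$ is smoothed on the logarithmic scale, with bandwidth roughly proportional to $(\log(1/t))^{1/5}$. Below $1/\Lambda$ the bandwidth grows geometrically, and this takes the place of the perturbation in (1.2).

## 3 Asymptotic Properties of Estimators

### 3.1 The Minimax Risk of Non-negative Kernels

**Theorem 1:** *Assume (F1) and (F2). Then $A_+>0$. If $L=\log\Lambda_n\to\infty$ and $L/n\to0$, then for each of the classes $\mathcal K_+$ and $\mathcal K_1$,*

$$\inf_{K\in\mathcal K_\bullet}M_n(K;f,\Lambda_n)\sim A_\bullet^{1/5}\left(\frac{3f(0)}{4\sqrt5}\,\frac{L}n\right)^{4/5}. \tag{3.1}$$

*The infimum is attained asymptotically by kernels of the form (2.3), with parameters depending on $f$. For $\mathcal K_1$ these kernels may be taken to be proper.*

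**Remark 1:** Take $f(x)=e^{-x}$ and $\Lambda_n=n^a$, with $a>0$ however small. Then every non-negative linear estimator has normalized MISE at least a constant times $(\log n/n)^{4/5}$ at some Exponential density in the range. This is the order found by CSS.

**Remark 2:** The logarithm arises as follows. The kernel must resolve each of the $\log_2\Lambda$ octaves between $1/\Lambda$ and 1, since any of them may carry the bulk of the data. Because $f(0)>0$, every one of these octaves contributes to the variance at $\lambda=1$.

### 3.2 The Perturbed Gamma Estimator

**Theorem 2:** *Assume (F1), $L\to\infty$ and $L/n\to0$. Put $L^*=L+\frac25\log n$. Then*

$$\inf_{v>0,\ \epsilon\ge0}M_n(K_{v,\epsilon};f,\Lambda_n)\sim\frac54(4B)^{1/5}\left(\frac{f(0)}{2\sqrt\pi}\,\frac{L^*}n\right)^{4/5}. \tag{3.2}$$

**Remark 3:** Under (F1) and (F2), the ratio of the right side of (3.2) to that of (3.1) is

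$$5^{1/5}\,\big(2\sqrt\pi R\big)^{-4/5}\,(B/A_\bullet)^{1/5}\,(L^*/L)^{4/5}. \tag{3.3}$$

The four factors are the costs of a constant $v$, of the nearly Gaussian shape of $q_v$, of the form of the bias, and of the perturbation. The product of the first two is $1.436\ldots$, and the other two are at least 1. The ratio is bounded if and only if $\log n=O(L)$.

### 3.3 Signed Kernels

Let $\mathcal F(C)$ be the set of densities satisfying (F1) with $[f]\le C$.

**Theorem 3:** *For each $C\ge3$ there are $c_1,c_2>0$ such that, for all $n\ge1$ and $\Lambda\ge1$,*

$$c_1\le\frac{\inf_K\sup_{f\in\mathcal F(C)}M_n(K;f,\Lambda)}{\min\{1,(\log(e\Lambda)/n)^{4/5}\}}\le c_2,$$

*where the infimum is over all real-valued kernels.*

**Remark 4:** Thus uniformly consistent linear estimation over this class is possible if and only if $\log\Lambda=o(n)$. All three theorems concern non-random kernels. An estimator which first estimates the scale, or which uses cross-validation, is not linear, and the lower bounds do not apply to it.

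## 4 Examples and Numerical Results

For $f(x)\propto\exp(-x^p)$ with $p\ge1$, we show that

$$A_+=\frac{p^2(p+1)}{32}\|f\|^2,\qquad A_1=\frac{p(p+1)(2p+1)}{64}\|f\|^2, \tag{4.1}$$

and that the terms $c_i$ in (2.2) are not needed.

Direct integration gives $\langle T_af,T_uf\rangle=2^{1/p}\|f\|^2e^{a+u}(e^{pa}+e^{pu})^{-1/p}$. Put $w=e^{pu}/(1+e^{pu})$ and $g=\frac12D^2f+\mu Df+\kappa f$. Differentiating at $a=0$, we find

$$G(u):=\langle g,T_uf\rangle=\|f\|^2(2w)^{1/p}\Big[\frac{p+1}2w^2+\Big(\mu-\frac p2\Big)w+\kappa\Big].$$

For $\mathcal C_+$ take $\mu=-1/2$ and $\kappa=(p+1)/8$. The bracket becomes $\frac{p+1}2(w-\frac12)^2$, so $G\ge G(0)=0$. For $\mathcal C_1$ take $\mu=-1/4$ and $\kappa=0$. Then

$$\frac{dG}{dw}=\|f\|^2(2w)^{1/p}\,\frac{(p+1)(2p+1)}{2p}\Big(w-\frac12\Big),$$

so again $G\ge G(0)$.

In each case $g$ has non-negative inner product with every element of the cone, and it is orthogonal to $g-\frac12D^2f$. Hence $g$ attains the minimum in (2.1), and $A_\bullet=\langle g,\frac12D^2f\rangle=\frac12G''(0)$. As $w'(0)=p/4$, this proves (4.1).

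For the standard Exponential density, $B=\int_0^\infty(x^2/2-x)^2e^{-2x}dx=1/16$. Theorems 1 and 2 then give the following values.

Table 1: Asymptotic minimax risks for the Exponential scale family

| Kernels | Bias constant | Risk |
|---|---|---|
| All non-negative | $A_+=1/32$ | $0.2087\,(L/n)^{4/5}$ |
| Proper, or of mass at most one | $A_1=3/64$ | $0.2263\,(L/n)^{4/5}$ |
| Perturbed Gamma (1.2) | $B=1/16$ | $0.3442\,(L^*/n)^{4/5}$ |

Requiring the estimator to be a density therefore costs about 8%. The perturbed Gamma estimator loses a further factor of about $1.52\,(L^*/L)^{4/5}$.

## APPENDIX: PROOFS

Write $s=\log\lambda$ and $Kg(x)=\int K(x,t)g(t)\,dt$. Let $r(s)$ be the normalized risk in (1.3), and put

$$b(s)=\lambda^{-1}\|Kf_\lambda-f_\lambda\|^2,\qquad V(s)=\iint K(x,t)^2f(\lambda t)\,dx\,dt .$$

When the risk is finite, $r=b+n^{-1}(V-\lambda^{-1}\|Kf_\lambda\|^2)$. Since $\lambda^{-1}\|Kf_\lambda\|^2\le2\|f\|^2+2r$,

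$$r(s)\le b(s)+V(s)/n\le(1+2/n)\,r(s)+2\|f\|^2/n. \tag{A.1}$$

For $K\ge0$ and $x=e^{-\sigma}$, define $k_\sigma(u)=xK(x,xe^u)$. For any $k\ge0$, put $\Delta[k]=\int k(u)T_uf\,du-f$. The substitution $t=xe^u$ gives

$$b(s)=\int_0^\infty\Delta[k_{s-\log y}](y)^2\,dy,\qquad V(s)=\iint k_\sigma(u)^2e^uf(e^{s-\sigma+u})\,du\,d\sigma, \tag{A.2}$$

$$\int_0^\infty K(x,e^{-z})\,dx=\int k_{z+u}(u)\,du. \tag{A.3}$$

We write $\|g\|_\rho^2=\int_{|\log y|\le\rho}g(y)^2dy$. The letter $C$ denotes constants which may change from line to line.

### Two Lemmas

Both lemmas assume (F1) and (F2). They follow the idea of Korovkin (1960) that a positive operator with small bias must be concentrated. The compactness argument is adapted from the proof of the Lévy–Khintchine formula (Feller, 1971, Chapter XVII).

Consider quadruples $S=(\kappa,\mu,\gamma,\nu)$. Here $\kappa,\mu$ are real, $\gamma$ is a finite positive measure on $[-1,1]$, and $\nu$ is a positive measure on $\{|u|\ge1\}$. Put $|S|=|\kappa|+|\mu|+\gamma([-1,1])$ and

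$$Sf=\kappa f+\mu Df+\int\Psi_u\,\gamma(du)+\int T_uf\,\nu(du),$$

where $\Psi_u=u^{-2}(T_uf-f-uDf)$ and $\Psi_0=\frac12D^2f$. The map $u\mapsto\Psi_u$ is continuous, both pointwise and in $L^2$.

**Lemma 1:**

*(a) Suppose $\rho_j\to\infty$, and $|S_j|$ and $\|S_jf\|_{\rho_j}$ are bounded. Along a subsequence, $\kappa_j\to\kappa$, $\mu_j\to\mu$, $\gamma_j\to\gamma$ weakly and $\nu_j\to\nu$ vaguely. The limit $S$ satisfies $\|Sf\|\le\limsup\|S_jf\|_{\rho_j}$.*

*(b) There are $C$ and $\rho_0$ such that $|S|\le C\|Sf\|_{\rho_0}$ for all $S$.*

**Proof.** The isometry $g\mapsto e^{z/2}g(e^z)$ onto $L^2(\mathbb R)$ takes $f$ to a function $\phi$, and takes $T_uf$ to $e^{u/2}\phi(\cdot+u)$. We have $0\le\phi(z)\le Ce^{-|z|/2}$. For some $z_0>0$, $\phi$ is positive and increasing on $(-\infty,-z_0]$, and non-increasing on $[z_0,\infty)$.

If $z\in[-z_0-U-1,-z_0-U]$ and $|u|\le U$, then $\phi(z+u)$ is bounded away from zero. Hence every positive measure $\nu$ on $\mathbb R$ satisfies

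$$\nu([-U,U])\le C_U\Big\|\int T_uf\,\nu(du)\Big\|_{z_0+U+1}. \tag{A.4}$$

(a) Put $H_j(z)=\int\phi(z+u)e^{u/2}\nu_j(du)$. The hypotheses give $\int_{-\rho_j}^{\rho_j}H_j^2\le C$. By (A.4) and a diagonal argument, a subsequence converges as stated.

Take $U\ge2z_0$ with $\nu(\{\pm U\})=0$, and $j$ so large that $\rho_j\ge U$. The part of $H_j$ coming from $u>U$ is non-increasing on $[z_0-U,\infty)$. Its square has integral at most $C$ over $[z_0-U,z_0-U/2]$. So this part is at most $CU^{-1/2}$ for $z\ge z_0-U/2$. Symmetrically, the part coming from $u<-U$ is at most $CU^{-1/2}$ for $z\le U/2-z_0$.

The part coming from $|u|\le U$ converges pointwise. Letting $U\to\infty$, we get $H_j(z)\to\int\phi(z+u)e^{u/2}\nu(du)$ for every $z$. Thus $S_jf\to Sf$ pointwise, and Fatou's lemma gives (a).

(b) If (b) fails, there are $S_j$ with $|S_j|=1$ and $\|S_jf\|_j\le1/j$. By (a), some $S$ with locally finite $\nu$ has $|S|=1$ and $Sf=0$ a.e. In particular $\int T_uf\,\nu(du)\in L^2$.

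In the coordinate $z$, the formula defining $S$ is a convolution operator. Let $\psi\in C_c^\infty(\mathbb R)$. Since $|\psi|$ is dominated by a multiple of a translate of $\phi$, we have $S\psi\in L^2$. By Fubini's theorem, $(S\psi)*\phi=(S\phi)*\psi=0$. The Fourier transform of $\phi$ is analytic in a strip, hence non-zero almost everywhere. So the continuous function $S\psi$ vanishes identically. Evaluating it at zero, with $G(u)=e^{u/2}\psi(u)$, gives

$$\kappa G(0)+\mu G'(0)+\int\frac{G(u)-G(0)-uG'(0)}{u^2}\,\gamma(du)+\int G\,d\nu=0$$

for every $G\in C_c^\infty(\mathbb R)$. Non-negative functions $G$ equal to $u^2$ on arbitrarily large intervals give $\gamma=0$ and $\nu=0$. Then $\kappa=\mu=0$, which contradicts $|S|=1$. □

Every function (2.2) equals $Sf$ for some $S$ with $\gamma(\{0\})=1$, because $T_uf-f=uDf+u^2\Psi_u$ for $|u|\le1$. These functions are dense in $\frac12D^2f+\mathcal C_+$. Hence Lemma 1(b) proves that $A_+>0$.

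Now let $k\ge0$ have $\|\Delta[k]\|_\rho<\infty$ for a sufficiently large $\rho$. By (A.4), $k$ is integrable on $[-1,1]$. Then $\Delta[k]=S[k]f$, where $S[k]$ has components

$$\kappa=\int_{-1}^1k-1,\qquad\mu=\int_{-1}^1uk,\qquad\gamma=u^2k\,du\ \text{ on }[-1,1],\qquad\nu=k\,du\ \text{ on }\{|u|>1\}.$$

By Lemma 1(b) and (A.4), for each $U\ge1$ there are $C_U$ and $\rho_U$ such that

$$\Big|\int_{-U}^Uk-1\Big|+\Big|\int_{-U}^Uuk\Big|+\int_{-U}^Uu^2k\le C_U\|\Delta[k]\|_{\rho_U}. \tag{A.5}$$

**Lemma 2:** *Let $k_j\ge0$, $\rho_j\to\infty$ and $\|\Delta[k_j]\|_{\rho_j}\le\beta_j$, where $0<\beta_j\to0$. For each $\delta\in(0,1)$,*

$$\liminf_j\ \beta_j^2\Big(\int_{-\delta}^\delta k_j^2\Big)^4\ge A_+R^4 .$$

*If also $\int_{-U}^Uk_j\le1+o(\beta_j)$ for every fixed $U$, then $A_+$ may be replaced by $A_1$.*

**Proof.** Pass to a subsequence realizing the lower limit. By Lemma 1 we may assume that $S[k_j]/\beta_j$ converges to some $S$ with $\|Sf\|\le1$. Let $a=\gamma(\{0\})$.

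For $u\ne0$ we have $\Psi_u\in\mathcal C_1$. Also, $\int T_uf\,\nu(du)$ is the $L^2$ limit of the integrals over $|u|\le U$, which lie in $\mathcal C_+$. Hence $Sf-a\Psi_0\in\mathcal C_+$.

Under the additional hypothesis, $\kappa+\nu(\mathbb R)\le0$. In that case

$$\kappa f+\int T_uf\,\nu(du)=(\kappa+\nu(\mathbb R))f+\int(T_uf-f)\,\nu(du)\in\mathcal C_1,$$

so $Sf-a\Psi_0\in\mathcal C_1$. In either case (2.1) gives $a^2A_\bullet\le\|Sf\|^2\le1$.

We now use the inequality of Epanechnikov (1969): every integrable $k\ge0$ satisfies

$$\Big(\int k^2\Big)^2\int u^2k\ \ge\ R^2\Big(\int k\Big)^5 .$$

Apply it to $k_j$ restricted to $[-\eta,\eta]$, where $0<\eta\le\delta$. By (A.5) the mass of this restriction tends to 1. Its second moment is at most $\beta_j(\gamma([-\eta,\eta])+o(1))$. Therefore

$$\liminf_j\ \beta_j\Big(\int_{-\delta}^\delta k_j^2\Big)^2\ge\frac{R^2}{\gamma([-\eta,\eta])}.$$

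Let $\eta\downarrow0$ and use $a\le A_\bullet^{-1/2}$. □

### Proof of Theorem 1: Lower Bound

We average the kernel over scales, as in the Hunt–Stein argument (see Kiefer, 1957). The averaging is local, and it leads to a differential inequality.

Put $\theta_n=(L/n)^{4/5}$ and $\rho=\sqrt L$. Suppose that kernels $K_n\in\mathcal K_\bullet$ satisfy $M_n/\theta_n\to M<\infty$ along a subsequence. Since $1/n=o(\theta_n)$, (A.1) gives

$$b(s)+V(s)/n\le(M+o(1))\theta_n\quad\text{uniformly on }[0,L].$$

Fix $\bar M>M$ and $\delta\in(0,1)$. Put $c_\delta=e^{-2\delta}f(0)$ and

$$Z_n(\tau)=\bar M-\frac{c_\delta}{n\theta_n}\int_{\tau L}^L\int_{-\delta}^\delta k_\sigma(u)^2\,du\,d\sigma,\qquad0<\tau\le1 .$$

For large $n$, we have $e^uf(e^{s-\sigma+u})\ge c_\delta$ whenever $\sigma-s\ge\rho$ and $|u|\le\delta$. Hence by (A.2),

$$b(s)\le\theta_nZ_n(\tau)\qquad\text{for }0\le s\le\tau L-\rho. \tag{A.6}$$

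The same argument at $s=0$ gives $Z_n(\tau)\ge\bar M-M-o(1)$ for $\tau\ge\rho/L$. Each $Z_n$ is non-decreasing. By Helly's theorem we may assume that $Z_n\to Z$ pointwise on $(0,1]$, with $0<Z\le\bar M$.

Fix $0<\tau_1<\tau_2\le1$ and a compact interval $I\subset(\tau_1,\tau_2)$. For large $n$, the conditions $\tau\in I$ and $|\log y|\le\rho$ imply that $s=\tau L+\log y$ lies in $[\tau_1L,\tau_2L-\rho]$. So (A.2) and (A.6) give

$$\int_I\|\Delta[k_{\tau L}]\|_\rho^2\,d\tau\le\frac1L\int_{\tau_1L}^{\tau_2L-\rho}b(s)\,ds\le(\tau_2-\tau_1)\,\theta_nZ_n(\tau_2). \tag{A.7}$$

Let $\omega$ be a smooth probability density supported in the interior of $I$. Put $q=(\tau_2-\tau_1)\sup\omega$ and $\bar k_n=\int\omega(\tau)k_{\tau L}\,d\tau$. By Jensen's inequality,

$$\|\Delta[\bar k_n]\|_\rho^2\le\beta_n^2:=q\,\theta_nZ_n(\tau_2),\qquad\int_{-\delta}^\delta\bar k_n^2\le\frac{q\,n\theta_n}{c_\delta L}\cdot\frac{Z_n(\tau_2)-Z_n(\tau_1)}{\tau_2-\tau_1}. \tag{A.8}$$

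If $K_n\in\mathcal K_1$, we also need the additional hypothesis of Lemma 2. Integrating (A.3) against $L^{-1}\omega(z/L)$ gives

$$\int\!\!\int_{-U}^U\omega(\tau-u/L)\,k_{\tau L}(u)\,du\,d\tau\le1.$$

Taylor's formula for $\omega$ then yields, for large $n$,

$$\int_{-U}^U\bar k_n-1\le\frac CL\int_I\Big(\Big|\int_{-U}^Uuk_{\tau L}\Big|+\int_{-U}^Uu^2k_{\tau L}\Big)d\tau .$$

By (A.5), (A.7) and the Cauchy–Schwarz inequality, the right side is $O(\beta_n/L)=o(\beta_n)$, as required.

Since $\theta_n^5(n/L)^4=1$, Lemma 2 and (A.8) give

$$q^5Z(\tau_2)\left(\frac{Z(\tau_2)-Z(\tau_1)}{\tau_2-\tau_1}\right)^4\ge A_\bullet(Rc_\delta)^4 .$$

We may choose $I$ and $\omega$ with $q$ arbitrarily close to 1. Letting $\tau_1\uparrow\tau_2$ then gives $Z^{1/4}Z'\ge A_\bullet^{1/4}Rc_\delta$ almost everywhere. As $Z^{5/4}$ is positive and non-decreasing,

$$\bar M^{5/4}\ge\int_0^1(Z^{5/4})'\,d\tau\ge\tfrac54A_\bullet^{1/4}Rc_\delta .$$

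Let $\bar M\downarrow M$ and $\delta\downarrow0$. Since $5R/4=3/(4\sqrt5)$, this is the lower bound in (3.1). □

### Proof of Theorem 1: Upper Bound

We have $P_vg=\int p_v(u)T_ug\,du$. Put $\|g\|_{(2)}=\|g\|+\|Dg\|+\|D^2g\|$. Taylor's formula in $u$ gives

$$\|P_vg-g\|\le Cv^2\|g\|_{(2)},\qquad P_vf-f=v^2\mathcal Gf+o(v^2)\ \text{ in }L^2, \tag{A.9}$$

and a change of variable gives

$$\int P_v(x,t)^2dx=\frac1t\int e^up_v(u)^2du\le\frac{R(1+Cv)}{vt}. \tag{A.10}$$

Fix $s\in[0,L]$, and put $\tau=s/L$ and $i=\lfloor s/\ell\rfloor\le m$. All estimates below are uniform in $s$.

*Bias.* Let $g_j(x)=\chi_j(e^{-s}x)f(x)$. The operators $P_v$ commute with $T_s$, and $\chi_J$ is supported in $(0,t_*]$. Hence for the kernel (2.3),

$$\sqrt{b(s)}\le\Big\|\sum_{j<J}(P_{v_j}g_j-g_j)\Big\|+C(\lambda t_*)^{1/2}.$$

Because $\ell\ge9$, we have $\lambda t_*\le e^{-(J-m-1)\ell}\le(h/v_*)^6$.

The numbers $a_j=\chi_j(e^{-s})$ sum to 1 and vanish unless $j\in\{i,i+1\}$. Write $g_j-a_jf=\zeta_j(\log x)f$. Then
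$$|\zeta_j(z)|+|\zeta_j'(z)|+|\zeta_j''(z)|\le C(1+|z|)/\ell,$$
and $\zeta_j(z)=0$ for $|z|<(|j-i|-2)\ell$. By (F1) it follows that

$$\|g_j-a_jf\|_{(2)}\le C\ell^{-1}\exp\{-(|j-i|-2)_+\,\ell/4\}.$$

Moreover $v_j\le2^{1+|j-i|}h$ and $e^{\ell/4}>8$. Using the first part of (A.9) and summing over $j$, we obtain

$$\sqrt{b(s)}\le\max_{j=i,i+1}\|P_{v_j}f-f\|+Ch^2(\ell^{-1}+h). \tag{A.11}$$

The constant here depends on $f$ only through an upper bound for $[f]$. If $L\to\infty$ and $h\to0$, the second part of (A.9) gives

$$b(s)\le h^4\big(\|\mathcal Gf\|^2\tau^{4/5}+o(1)\big). \tag{A.12}$$

*Variance.* By convexity of the square and (A.10),

$$V(s)\le\sum_{j<J}\frac{R(1+Cv_j)}{v_j}\int\chi_j(e^{-\sigma})f(e^{s-\sigma})\,d\sigma+\sup f. \tag{A.13}$$

By (F1), the function $f(e^{s-\sigma})-f(0)I(\sigma>s)$ has a finite $L^1(d\sigma)$ norm, independent of $s$. Its total contribution to (A.13) is therefore $O(m^{1/5}/h)=o(L/h)$.

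Next, $\int_s^\infty\chi_j(e^{-\sigma})d\sigma$ is at most $\ell$ for $j<J$, and is zero for $j<i$. Finally,

$$\sum_{j=m+2}^{J-1}\frac1{v_j}\le\frac1h,\qquad\sum_{j=i}^{m+1}\frac1{v_j}\le\frac{5m^{1/5}}{4h}\big((m+2)^{4/5}-i^{4/5}\big).$$

Together these give

$$V(s)\le\frac{5Rf(0)L}{4h}\big(1-\tau^{4/5}+o(1)\big). \tag{A.14}$$

Choose $h$ so that $\|\mathcal Gf\|^2h^5=5Rf(0)L/(4n)$. The terms in $\tau$ then cancel in $b(s)+V(s)/n$, and

$$M_n(K^*;f,\Lambda_n)\le(1+o(1))\,\|\mathcal Gf\|^{2/5}\Big(\frac{5Rf(0)L}{4n}\Big)^{4/5}.$$

By (2.1), $\|\mathcal Gf\|^2$ can be made arbitrarily close to $A_+$. With $\kappa=0$, it can be made arbitrarily close to $A_1$. A diagonal choice of the parameters completes the proof. □

### Proof of Theorem 2

Let $\xi$ have density $q_v$. Put $\Gamma_vf=Ef_\xi$ and $d=\lambda\epsilon$. For the kernel (1.2), changes of variable give

$$b(s)=\|\Gamma_vf(\cdot+d)-f\|^2,\qquad V(s)=\int_0^\infty z^2q_v(z)^2\int_{zd}^\infty\frac{f(y)}y\,dy\,dz .$$

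In particular the risk is infinite when $\epsilon=0$.

The inner integral equals $f(0)\log_+(1/(zd))+O(1)$, uniformly in $zd>0$. The function $z^2q_v(z)^2$ is a multiple of the Gamma density with shape $2v^{-2}+1$ and scale $v^2/2$. Under that density $|\log z|$ has bounded mean as $v\to0$. The multiple is $\Gamma(v^{-2}+\frac12)/(2\sqrt\pi\,\Gamma(v^{-2}))$. Hence

$$V(s)\sim\frac{f(0)\log(1/d)}{2\sqrt\pi\,v}\qquad\text{as }v,d\to0. \tag{A.15}$$

Put $g_0=\frac12(x^2f')'$. The quantity $\|f_z-f-(z-1)Df-(z-1)^2g_0\|/(z-1)^2$ is bounded for $z>0$, and tends to 0 as $z\to1$. Since $E(\xi-1)^4=O(v^4)$, we get $\Gamma_vf=f+v^2g_0+o(v^2)$ in $L^2$. As $f'\in L^2$,

$$\sqrt{b(s)}=\|v^2g_0+df'\|+o(v^2+d)\qquad\text{as }v,d\to0. \tag{A.16}$$

(The part $\frac12x^2f''$ of $g_0$ is absent from Eq. (4.1) of CSS. It affects the constant but not the order.)

The functions $g_0$ and $f'$ are linearly independent. Indeed, $(x^2f')'=cf'$ would give $x^2f'=c'e^{-c/x}$ with $c'\ne0$. Then $f(x)\sim-c'/x$ at infinity, which is not integrable. So $B>0$, and $v^2+d\le C\sqrt{b(s)}$ for small $v$ and $d$.

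For the upper bound, take $v^5=f(0)L^*/(8\sqrt\pi Bn)$ and $\epsilon=v^2/(\Lambda\log n)$. Then $d=o(v^2)$ uniformly in $\lambda$, and $\log(1/\epsilon)\sim L^*$. Now (A.1), (A.15) and (A.16) bound the risk by $1+o(1)$ times the right side of (3.2).

For the lower bound, consider any sequence $(v,\epsilon)$ whose maximal risk $M$ is $O((L^*/n)^{4/5})$. Then

$$\|f\|-\sqrt M\le\|\Gamma_vf(\cdot+\Lambda\epsilon)\|\le\|f\|\,E\sqrt\xi .$$

Thus $E(\sqrt\xi-1)^2=2-2E\sqrt\xi\to0$, which forces $v\to0$. It follows that $\|f(\cdot+\Lambda\epsilon)\|\to\|f\|$. Since $f(0)>0$, this forces $\Lambda\epsilon\to0$.

The bias at $\lambda=\Lambda$ now gives $v^2+\Lambda\epsilon=O(\sqrt M)$. Hence $\epsilon=o(\sqrt M)$ and

$$\log(1/\epsilon)\ge L+\tfrac12\log(1/M)-O(1)\ge(1-o(1))L^*.$$

At $\lambda=1$, the relations (A.1), (A.15) and (A.16) yield

$$(1+o(1))M+O(1/n)\ge Bv^4+(1-o(1))\frac{f(0)L^*}{2\sqrt\pi\,nv}.$$

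Minimizing the right side over $v$ proves (3.2). □

### Proof of Theorem 3

For the upper bound, put $L'=\max(L,100)$ and $h=(L'/n)^{1/5}$. If $h>1/2$, use $K=0$, whose risk is $\|f\|^2\le[f]$. Otherwise use (2.3) with $L'$ in place of $L$, with $\mu=\kappa=0$, no $c_i$, and $v_*=1$.

By (A.9) and (A.11), $b(s)=O(h^4)$ uniformly over $\mathcal F(C)$. In (A.13) replace $f(x)$ by its upper bound $C/(1+x)$. The estimates following (A.13) then give $V(s)=O(L'/h)$. So the risk is $O(h^4)$.

For the lower bound, let $K$ have maximal risk at most $M$, where $M>0$. It suffices to treat $M$ below a small absolute constant. Take $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\|\psi\|=1$. For an integer $N\ge1$, put

$$\psi_{k,i}(x)=(2^kN)^{1/2}\,\psi\big(N(2^kx-1)-i\big),\qquad0\le i<N,\quad0\le k\le\log_2\Lambda .$$

These functions are orthonormal and supported in $(0,2)$. Since $[e^{-x}]<2$, there is a constant $c>0$, independent of $N$, such that
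$$e^{-x}+cN^{-5/2}\sum_i\varepsilon_i\psi_{0,i}\in\mathcal F(3)$$
for all signs $\varepsilon_i$. Averaging the squared bias at $\lambda=2^k$ over the signs gives

$$c^2N^{-5}\sum_i\|K\psi_{k,i}-\psi_{k,i}\|^2\le M .$$

Choose $N=\lfloor(c^2/(4M))^{1/4}\rfloor\ge1$. The sum is then at most $N/4$, so $\sum_i\|K\psi_{k,i}\|^2\ge N/4$ for each $k$.

Now take $f=e^{-x}$ and $\lambda=1$. By (A.1) and Bessel's inequality,

$$3nM+1\ge V(0)\ge e^{-2}\int_0^\infty\!\!\int_0^2K(x,t)^2\,dt\,dx\ge e^{-2}\sum_{k,i}\|K\psi_{k,i}\|^2\ge c'M^{-1/4}\log(e\Lambda).$$

For small $M$ the right side is at least 2. Hence $M^{5/4}\ge c'\log(e\Lambda)/(6n)$. □
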